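# Symmetry Gaps Give Computational Hardness with Polynomial Blow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobzinski and Vondrák proved that the symmetry gap γ of a *fixed*, totally symmetric instance of submodular maximization rules out a (γ+ε)-approximation for succinctly represented functions, unless NP = RP. We extend their theorem to efficiently presented instances of *growing* size k. For fixed ε the hardness factor is (1+ε)γ, even when γ is polynomially small, and the hard instances have size polynomial in k and in the encoded formula. The constraint only has to be invariant under the group.

A direct version of the construction shows that maximizing a succinct nonnegative submodular function over the bases of an N-element matroid has no N^{−1/3+ε}-approximation unless NP = RP. For fixed instances we reduce the error from ε to O(1/log N), and to N^{−Ω(1)} for transitive groups. The logarithmic rate is optimal for reductions whose functions uniformly approximate the multilinear extension and its symmetrization.

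## 1. Introduction

We study problems max{f(S) : S ∈ 𝓕} where f is nonnegative and submodular, that is, f(S)+f(T) ≥ f(S∪T)+f(S∩T). The function may be given by a value oracle, or *succinctly*, by a circuit that computes its values.

Vondrák [12] derived oracle lower bounds from the *symmetry gap*, the ratio between the best symmetric fractional solution and the best fractional solution. Dobzinski and Vondrák [3] showed that the same ratio is a barrier for succinct functions unless NP = RP.

Both theorems replace each element of one fixed instance by many copies and then smooth the objective. As noted in [4], this smoothing needs a number of copies exponential in the size k of the instance. A gap of 1/k then yields at best a logarithmic hardness factor. We remove this loss.

**Theorem (informal).** Fix ε > 0. Take an efficiently presented family of instances of growing size, each invariant under a permutation group. If the instance on k elements has symmetry gap γ_k, then a (1+ε)γ_k-approximation for succinct functions on its refinements of size poly(k) implies NP = RP.

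### Applications of the main theorem and its proof

Here f is succinct, nonnegative and submodular, and N is the size of the ground set. Items 1–3 assume NP ≠ RP.

1. Maximization over matroid bases has no N^{−1/3+ε}-approximation. This holds for partition matroids with two parts, and for spanning trees of multigraphs. The result of [3] excludes constant factors.
2. The 1/k gap of [12], for matroids with fractional base packing number k/(k−1), gives hardness (1+ε)/k already when N is polynomial in k.
3. Every fixed invariant instance gives hardness γ + O(1/log N). If the group is transitive, it gives γ + N^{−Ω(1)}.
4. Under the randomized Exponential Time Hypothesis (ETH), beating the gap of a fixed instance by a constant takes time 2^{Ω(N)}. An example is the ratio 8/17+ε under a matroid independence constraint, using the instances of [6].

We do not weaken the assumption NP ≠ RP to P ≠ NP, and we do not know whether the exponent 1/3 is optimal.

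**Related work.** Hiding a partition with a list-decodable code and a uniquely satisfiable formula is the idea of [3]. Smoothing with logarithmic cutoffs is due to [12].

Elmachtoub, Natura and Neuwohner [4] obtain polynomial replication for a monotone *minimization* problem, using a different construction based on partial minimization. Feldman and Kuhnle [6] observe that, in the oracle model, invariance suffices for direct sums of a constraint. Our removal of total symmetry is a small step beyond their observation. The main new ingredient here is a smoothing lemma for maximization, with polynomial radius and multiplicative error (Lemma 4.10).

### Our approach

The multilinear extension must be made constant in the asymmetric directions near every symmetric point, and it must stay submodular. The usual method uses one global cutoff and repairs the damage with a concave function of |S|. The cost of this repair is additive and grows with k. The cutoff must therefore vary very slowly, which makes the flat region exponentially small.

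We use one cutoff for each *pair* of coordinates. The off-diagonal errors are then proportional to existing Hessian entries, and the other significant errors lie on the diagonal. To absorb those, we average the objective along slightly curved monotone paths. This turns interaction between coordinates into concavity within a coordinate, at a cost proportional to the symmetric optimum.

## 2. Preliminaries

Approximation algorithms may be randomized, with success probability 2/3. They run in polynomial time unless stated otherwise. They may behave arbitrarily on circuits that do not compute a valid objective.

### 2.1 List decoding

**Theorem 2.1 (Guruswami–Sudan [8]).** Given M points of 𝔽_q² and D ≥ 1, one can list in time poly(M,q) all polynomials of degree at most D whose graphs contain more than √(DM) of the points.

### 2.2 Unique-SAT

**Theorem 2.2 (Valiant–Vazirani [11]).** From a formula φ on m variables one can sample, in polynomial time, a formula φ′ on the same variables that implies φ. If φ is satisfiable, then φ′ has exactly one satisfying assignment with probability Ω(1/m).

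Suppose we can find the satisfying assignment of a uniquely satisfiable formula with constant probability. Doing so in polynomial time gives NP = RP. Doing so in time 2^{cm}·poly(|φ|) for every c > 0 refutes randomized ETH.

### 2.3 The multilinear extension

The multilinear extension F(x) is the expected value of f on a random set that contains each i independently with probability x_i. Subscripts on functions denote partial derivatives. We have F_ii = 0 and F_ij ≤ 0, so F is concave along nonnegative directions. The next fact is a variant of the sampling lemmas of [5].

**Lemma 2.3.** Let 0 < p < 1. If y_i ≥ p·x_i and 1−y_i ≥ p(1−x_i) for all i, then F(y) ≥ p²F(x).

*Proof.* Let v = x∨y. The hypotheses give y = pv+(1−p)v′ with 0 ≤ v′ ≤ v, and v = px+(1−p)x′ with x ≤ x′ ≤ 1. Concavity and nonnegativity yield F(y) ≥ pF(v) ≥ p²F(x). □

## 3. Warmup: Matroid Bases

The general theorem gives polynomial hardness for matroid bases with an unspecified exponent. Here we use a product cutoff directly and obtain an explicit exponent.

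**Theorem 3.1.** Let ε > 0. Unless NP = RP, there is no N^{−1/3+ε}-approximation for maximizing a succinct nonnegative submodular function over the bases of a two-part partition matroid. The same holds for the spanning trees of a multigraph with N edges.

Fix an integer r > max{3, 1/ε}, and let φ have m variables, with m large. Let h be the least power of two that is at least m. Put

q = h^r, s = 3r, ℓ = q², β = 2h³/q.

**The code.** We concatenate the Parvaresh–Vardy code [10], analyzed as in [9], with a random inner code that is decoded by brute force. Such concatenations are standard; see [7].

**Lemma 3.2.** In randomized polynomial time one can construct an encoder and a decoder, both running in polynomial time, with the following properties. The encoder maps w ∈ {0,1}^m to a set C_w ⊆ [ℓ]×[q] with one element in each row. With probability 0.99, for every S the decoder lists all w with |S∩C_w| > β(ℓ+|S|).

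*Proof.* View w as a polynomial p of degree less than m over 𝔽_q. Fix an irreducible polynomial e of degree m, and let p_i = p^{h^i} mod e for 0 ≤ i < s. For each α ∈ 𝔽_q^s, choose I_α ⊆ [q]×[q] by picking one element of each row uniformly and independently. Split the ℓ rows into q blocks of q rows, indexed by y ∈ 𝔽_q. In block y, let C_w be I_α with α = (p_0(y),…,p_{s−1}(y)).

Call α *heavy* for U ⊆ [q]×[q] if |I_α∩U| ≥ (β/2)(q+|U|). This threshold is at least h³, and at least six times the mean |U|/q. By the Chernoff bound, α is heavy with probability at most 2^{−h³}. So the probability that some U has q² heavy symbols is at most 2^{q²}(q^s·2^{−h³})^{q²} < 0.01. Assume this does not happen.

Given S, let T be the set of symbols that are heavy for some block of S. Then |T| < q³ = h^s. Linear algebra gives a nonzero polynomial R in s variables, with individual degrees less than h, that vanishes on T.

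Suppose |S∩C_w| > β(ℓ+|S|). The blocks in which the symbol of w is not heavy contribute at most (β/2)(ℓ+|S|). Each block contributes at most q, so more than h³ blocks carry a heavy symbol. The polynomial R(p_0,…,p_{s−1}) has degree less than shm ≤ h³, so it is zero.

Hence p is a root of the nonzero polynomial R(Z, Z^h, …, Z^{h^{s−1}}) over the field 𝔽_q[Y]/(e). Berlekamp's algorithm lists all its roots in polynomial time. □

**The instance.** The ground set consists of two copies A and B of [ℓ]×[q], so N = 2q³. Write S_A = S∩A and S_B = B∖S.

In the partition matroid, S is a base if |S_A| = |S_B| = ℓ. In the graphic matroid, S is a base if S_A and S_B each have one element per row. Its graph has q parallel edges for each row of A and a q-cycle for each row of B, all joined at one vertex.

If w is the unique satisfying assignment of φ, put

u = |S_A∩C_w|/ℓ, v = |S_B∩C_w|/ℓ, a = 1+|S_A|/ℓ, b = 1+|S_B|/ℓ.

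Let Ψ(x,y) = xy − x₋y₋, where x₋ = max{−x,0}. Let L = 2ln(q+1)+3 and J = ab(L − ln(ab)). With λ, λ′ independent and uniform in [1,2], define

H(S) = 𝔼 Ψ(u−λβa, v−λ′βb) + 5βJ.

**Lemma 3.3.** We have H ≥ β. Every second difference H(S+i+j) − H(S+i) − H(S+j) + H(S), for distinct i, j ∉ S, is at most −β/((q+1)ℓ²).

*Proof.* The first term of H is at least −2βab, and J ≥ 3ab. This gives H ≥ β.

Adding an element to S_A moves (u,a) by (ξ,1)/ℓ with ξ ∈ {0,1}, and similarly for S_B. The numbers ξ−λβ lie in [−2β,1], so the product of any two of them is at least −2β. As a function of (u,a,v,b), H is C¹ and piecewise smooth. It therefore suffices to bound its second derivatives in these directions.

Take two directions (ξ,1) and (ξ′,1) on the A side, and put λ₀ = u/(βa). The second derivative of 𝔼(u−λβa)₋ is (ξ−λ₀β)(ξ′−λ₀β)/(βa) if 1 < λ₀ < 2, and is zero if λ₀ ∉ [1,2]. So it is at least −2/a. Also 0 ≤ 𝔼(v−λ′βb)₋ ≤ 2βb and J_aa = −b/a. Thus the second derivative of H is at most

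4βb/a − 5βb/a ≤ −β/(q+1).

The B side is symmetric.

Now take one direction from each side. Since Ψ_xy ∈ {0,1} almost everywhere and J_ab ≥ 1, the mixed derivative of H is at least −2β+5β. Because S_B is a complement, this sign is reversed in terms of S. □

*Proof of Theorem 3.1.* The circuit decodes S_A and S_B and tests every candidate against φ. If it finds w, it computes H(S). Otherwise u ≤ βa and v ≤ βb, so the first term of H vanishes and the circuit outputs 5βJ. By Lemma 3.3, computing to O(log N) bits of precision preserves nonnegativity and submodularity.

The base with S_A = S_B = C_w has value at least (1−4β)² ≥ 1/2. Every base has a = b = 2, so a base on which the circuit does not find w has value at most 21βL. An approximation ratio above 42βL = O(N^{−1/3+1/r} log N) therefore reveals w. Theorem 2.2 completes the proof. □

## 4. Inapproximability from Growing Symmetry Gaps

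**Symmetry gap.** Let X = [k] with k ≥ 2, and let 𝒢 be a group of permutations of X. Let Q be the average of its permutation matrices, and put Π = I−Q. The matrix Q is the orthogonal projection that averages coordinates over each orbit. A point z is *symmetric* if Qz = z. Let P(𝓕) be the convex hull of the indicator vectors of the sets in 𝓕.

**Definition 4.1.** An instance (f,𝓕,𝒢) is *invariant* if f(σ(S)) = f(S) for all S and σ ∈ 𝒢, and every σ ∈ 𝒢 maps 𝓕 to itself. Put

OPT = max{F(x) : x ∈ P(𝓕)}, SYM = max{F(Qx) : x ∈ P(𝓕)}.

We assume OPT > 0. The *symmetry gap* is γ = SYM/OPT.

Every totally symmetric instance in the sense of [3] is invariant. Call an element *forced* if it lies in all feasible sets or in none. A *presentation* of an instance consists of:

- a circuit for f;
- generators of 𝒢;
- a list of 2k feasible sets such that each unforced element lies in some of them but not in all.

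Such a list always exists.

**Definition 4.2.** For S ⊆ [n]×X, let S_a ⊆ X be its a-th row. The *refinement* 𝓕̃_n consists of the sets S with (1/n)Σ_a 1_{S_a} ∈ P(𝓕). The *direct sum* 𝓕^n ⊆ 𝓕̃_n consists of the sets whose rows all lie in 𝓕.

**Theorem 4.3 (Main theorem).** There are an absolute constant C₀ and a randomized algorithm with the following behavior. Its input is a presentation of an invariant instance on k elements, a rational ε ∈ (0,1], and a formula φ on m variables. It outputs an integer

n ≤ m·(k/ε)^{C₀/ε³}

and a circuit for a function f̃ on the subsets of [n]×X. Its running time is polynomial in n and the input length. If φ has at most one satisfying assignment, then with probability at least 0.9:

(a) f̃ is nonnegative and submodular, and it is monotone if f is.

(b) From any S ∈ 𝓕̃_n with f̃(S) > (1+ε)SYM, a satisfying assignment can be computed in polynomial time. In particular, no such S exists if φ is unsatisfiable.

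(c) If φ is satisfiable, some S ∈ 𝓕^n has f̃(S) ≥ (1−ε)OPT.

The next two statements hold both for refinements and for direct sums. They hold for monotone objectives when the starting objectives are monotone.

**Corollary 4.4.** For j ≥ 2, let I_j be an invariant instance with k_j ≥ j elements and gap γ_j, whose presentation is computable in time poly(j). For each ε ∈ (0,1] there is a constant C such that, unless NP = RP, no algorithm achieves ratio (1+ε)γ_j for succinct objectives on the n-fold refinements of I_j, for all j and all n ≤ k_j^C.

*Proof.* Apply Theorem 4.3 to I_m, with ε/4 in place of ε. If φ is uniquely satisfiable, the algorithm returns a set of value at least (1+ε)(1−ε/4)SYM > (1+ε/4)SYM. Now use (b) and Theorem 2.2. □

For a fixed instance, a simpler smoothing gives a better dependence on ε.

**Theorem 4.5.** Fix an invariant instance with gap γ, and consider succinct objectives on its refinements with N elements. There are constants C, c > 0 such that:

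1. Unless NP = RP, there is no (γ + C/log N)-approximation.
2. If 𝒢 is transitive, then unless NP = RP there is no (γ + N^{−c})-approximation.
3. Under randomized ETH, for each ε > 0 there is c_ε > 0 such that no (γ+ε)-approximation runs in time 2^{c_ε N} times a polynomial in the circuit size.

### 4.1 The reduction

A sequence σ = (σ_1,…,σ_n) ∈ 𝒢^n partitions [n]×X into the sets Y_i = {(a,σ_a(i)) : a ∈ [n]}. Put x^σ_i(S) = |S∩Y_i|/n. The vector

z(S) = Qx^σ(S) = Q·(1/n)Σ_a 1_{S_a}

does not depend on σ. For S ∈ 𝓕̃_n it is a symmetric point of P(𝓕). Only the objective will depend on σ. The constraint is never permuted, so it reveals nothing, and this is why invariance suffices.

**Lemma 4.6.** Let 0 < δ < 1. In randomized time polynomial in m, 1/δ and the description of 𝒢, one can construct an integer n, an encoder w ↦ σ(w) from {0,1}^m to 𝒢^n, and a decoder. Here (k/δ)² ≤ n ≤ m(k/δ)^{O(1)}, and both procedures run in time poly(n). With probability 0.99, for every S the decoder lists all w with ‖x^{σ(w)}(S) − z(S)‖₂ > δ.

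*Proof.* Put η = δ/(2k). Let q = 2^s be the least power of two that is at least 3km/η⁴. Let D = ⌈m/s⌉ and ℓ = ⌈2kD/η⁴⌉ ≤ q.

For each α ∈ 𝔽_q, choose b independent uniform elements π_{α,1},…,π_{α,b} of 𝒢. The Schreier–Sims algorithm permits such sampling. View w as a polynomial p of degree less than D. Encode it by the blocks π_{p(y)}, for ℓ distinct points y ∈ 𝔽_q. Thus n = ℓb.

Fix an element i, with orbit O. Define v_α ∈ ℝ^{[b]×X} by

v_α(a,j) = 1[π_{α,a}(i) = j] − 1[j ∈ O]/|O|.

Then ‖v_α‖² ≤ b. For α ≠ α′, the product ⟨v_α,v_{α′}⟩ is a sum of b independent centered indicators. Take b = Θ(sk²/η⁴) large enough. By Hoeffding's inequality, with probability 0.99 all these products, for all i, have absolute value at most bη²/(2k). This choice of b also gives the bounds on n.

Call α heavy for U ⊆ [b]×X if |⟨v_α,1_U⟩| ≥ ηb. Suppose M symbols are heavy. Cauchy–Schwarz, applied to 1_U and a signed sum of their vectors, gives

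(Mηb)² ≤ bk·(Mb + M²bη²/(2k)).

Hence M ≤ 2k/η².

If ‖x^{σ(w)}(S) − z(S)‖₂ > δ, then some coordinate i of this difference exceeds 2η in absolute value. That coordinate is the average of the numbers ⟨v_{p(y)},1_{S^y}⟩/b ∈ [−1,1], where S^y is block y of S. So p(y) is heavy in more than ηℓ blocks.

There are at most 2kℓ/η² heavy pairs (y,α), and ηℓ ≥ √(2Dkℓ/η²). Theorem 2.1 therefore finds p. The decoder tries every i. □

**Definition 4.7.** A C² function F̂ on [0,1]^X is *(δ,μ)-flat* if:

- F̂(x) = F̂(Qx) whenever ‖Πx‖₂ ≤ δ;
- F̂ ≥ μ, and F̂_ij ≤ −μ for all i and j;
- F̂_i ≥ μ for all i, in case f is monotone.

**Lemma 4.8.** Let F̂ be (δ,μ)-flat. Suppose its values can be estimated within any ζ > 0, with probability 2/3, in time polynomial in 1/ζ, 1/δ and the input length. Take n from Lemma 4.6.

In randomized time polynomial in n, 1/μ and the input length, one can build a circuit f̃ with the following property. If φ has at most one satisfying assignment, then with probability 0.9:

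1. Property (a) of Theorem 4.3 holds.
2. For every S, either |f̃(S) − F̂(z(S))| ≤ μ or decoding S yields a satisfying assignment.
3. If w satisfies φ, then |f̃(S) − F̂(x^{σ(w)}(S))| ≤ μ for every S.

Moreover, for every σ ∈ 𝒢^n and x* ∈ P(𝓕), some S ∈ 𝓕^n has ‖x^σ(S) − x*‖₁ ≤ δ.

*Proof.* The circuit decodes S and tests the candidates. If one of them, w, satisfies φ, it estimates F̂(x^{σ(w)}(S)). Otherwise it estimates F̂(z(S)).

At most 2(n+1)^k points can arise. We amplify the estimator by taking medians and hard-wire one random string. With probability 0.99, all the estimates are then accurate within μ/(4n²).

Define f*(S) = F̂(x^{σ(w)}(S)) if w satisfies φ, and f*(S) = F̂(z(S)) if φ is unsatisfiable. When the decoder misses w, the two expressions agree by Lemma 4.6 and flatness. So |f̃ − f*| ≤ μ/(4n²) everywhere, and items 2 and 3 hold.

The function x ↦ F̂(Qx) satisfies the same derivative bounds as F̂, because Q is doubly stochastic. In both cases, then, f* ≥ μ and its second differences are at most −μ/n². In the monotone case its marginals are at least μ/n. These margins absorb the estimation error, which proves item 1.

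For the last claim, draw T_1,…,T_n ∈ 𝓕 independently with 𝔼1_{T_a} = x*, and set S_a = σ_a(T_a) ∈ 𝓕. Then x^σ(S) is the average of the vectors 1_{T_a}. Its expected ℓ₁-distance from x* is at most k/√n ≤ δ. □

It remains to construct flat functions. From now on, z = Qx, d = Πx, and ‖·‖ is the Euclidean norm. If a smooth function Φ is 𝒢-invariant, differentiating Φ(σx) = Φ(x) and averaging over σ gives

Π∇Φ(z) = 0 and Q∇²Φ(z) = ∇²Φ(z)Q. (1)

We use two auxiliary functions.

- The C² step Γ(t) equals 0 for t ≤ 0, equals 6t⁵−15t⁴+10t³ on [0,1], and equals 1 for t ≥ 1.
- Put V(x) = 1+3u−u², where u = (1/k)Σx_i. Then V(x) = V(z), 1 ≤ V ≤ 3, V_i ≥ 1/k and V_ij = −2/k².

### 4.2 Fixed instances

In this subsection, constants may depend on the instance. The construction is that of [12], with different cutoffs.

**Lemma 4.9.** For small ε > 0 there is an explicit (δ,ε)-flat function F̂ with |F̂−F| = O(ε) and ε ≥ δ ≥ 2^{−O(1/ε)}. If 𝒢 is transitive, one can take δ = ε^{O(1)}.

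*Proof.* Let Δ(x) = F(x)−F(z). By (1), Δ = O(‖d‖²) and ∇Δ = O(‖d‖).

Put τ₁ = 2 ln ε. Let ω : ℝ → [0,1] be a C² function that equals 1 below some τ₀ and 0 above τ₁. Define

F₀(x) = F(x) − ω(ln‖d‖²)Δ(x).

Then F₀ ≥ 0 and |F₀−F| = O(ε²). Also F₀(x) = F(z) whenever ‖d‖ ≤ δ := e^{τ₀/2}.

The first two derivatives of ln‖d‖² are O(1/‖d‖) and O(1/‖d‖²). Therefore

∇F₀ = (1−ω)∇F(x) + ω∇F(z) + O(ε|ω′|),

∇²F₀ = (1−ω)∇²F(x) + ωQ∇²F(z)Q + O(|ω′|+|ω″|). (2)

Take τ₀ = τ₁−1/ε and ω(τ) = 1−Γ(ε(τ−τ₀)). All errors are then O(ε), so F̂ = F₀+CεV works for a large constant C.

Now let 𝒢 be transitive. Every entry of Q∇²F(z)Q equals −R, where R is the average of the numbers |F_ij(z)|. Hence ∇²F(z) = O(R). Taylor's theorem gives Δ = O((R+‖d‖)‖d‖²) and ∇Δ = O((R+‖d‖)‖d‖). So the error in (2) is at most C₁(R+ε)(|ω′|+|ω″|) for a constant C₁.

The term −ωR absorbs all but O(ε) of this error, provided that |ω′|+|ω″| ≤ ω/C₁+O(ε). To arrange this, take a small constant ν > 0, put τ₀ = τ₁−2−ν⁻¹ln(1/ε), and let

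ω(τ) = (1−Γ(τ−τ₁+1))·exp(−ν∫₀^{τ−τ₀} Γ(t)dt).

Below τ₁−1, both derivatives of ω are O(ν)ω. Above τ₁−1, the exponential is at most ε, so both are O(ε). Finally, δ = ε^{O(1)}. □

*Proof of Theorem 4.5.* Combine Lemmas 4.8 and 4.9. For uniquely satisfiable φ, some set in 𝓕^n has value at least OPT−O(ε). Every set in 𝓕̃_n that does not reveal the assignment has value at most SYM+O(ε). So a ratio of γ+O(ε) suffices to find the assignment.

For item 1 take ε = 1/log m, and for item 2 take ε = 1/m. In both cases N = m^{O(1)}. For item 3 take ε constant, so that N = O(m). □

### 4.3 Growing instances

All constants are now absolute.

**Normalization.** Modify f so that it first resets the forced elements to their forced status. This preserves invariance, submodularity, monotonicity and the values of F on P(𝓕). Then divide f by f(∅)+Σ_i f({i}), so that 1/(k+1) ≤ max f ≤ 1.

Let z° be the symmetrized average of the 2k listed sets, with its forced coordinates changed to 1/2. All its coordinates lie in [1/(2k), 1−1/(2k)]. Since F ignores the forced coordinates,

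F((1−t)z+tz°) ≤ SYM for all symmetric z ∈ P(𝓕) and t ∈ [0,1]. (3)

Lemma 2.3 with p = 1/(2k) gives

SYM ≥ F(z°) ≥ (max f)/(4k²) ≥ 1/(6k³). (4)

**Lemma 4.10.** Let 0 < ε ≤ 1/10, K = k/ε and μ = ε/(18k⁵). There is a (δ,μ)-flat function F̂, with μ ≥ δ ≥ K^{−O(1/ε³)}, such that:

- F̂ ≥ (1−4ε)F everywhere;
- F̂(z) ≤ (1+3ε)SYM for every symmetric z ∈ P(𝓕);
- the values of F̂ can be estimated as Lemma 4.8 requires.

*Proof.*

**Step 1: creating concavity on the diagonal.** Let x′ = (1−ε)x+εz°. Put y_i = x′_i if z°_i ≤ 1/2, and y_i = 1−x′_i otherwise. Then ε/(2k) ≤ y_i ≤ 1−ε/2.

Let L = ln(2k/ε) and c_i = y_i^{1+1/L}, regarded as a function of x_i. Since y_i^{1/L} ≥ 1/e,

0 < c_i ≤ y_i, |c_i′| ≤ 2(1−ε), c_i c_i″ ≥ 1/(10L).

For |t| ≤ t₀ := ε/4, define ψ_t(x) = x′+t·c(x). Coordinate i of this map depends only on x_i, and its derivative lies in [0,1]. Using |tc_i| ≤ εy_i/4, one checks in each of the two cases that

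ψ_t(x)_i ≥ (1−2ε)x_i and 1−ψ_t(x)_i ≥ (1−2ε)(1−x_i).

In particular, ψ_t maps the cube into itself.

With t uniform in [−t₀,t₀], define the invariant functions

G(x) = 𝔼F(ψ_t(x)), H(x) = ½F(ψ_{t₀}(x)) + ½F(ψ_{−t₀}(x)).

They are nonnegative, and they are nondecreasing if f is monotone. Lemma 2.3 and concavity along c(x) give

G(x) ≥ (1−4ε)F(x), G(x) ≤ F(x′), H(x) ≤ F(x′). (5)

Put M_ij = 𝔼|F_ij(ψ_t(x))|. For i ≠ j, the chain rule gives −M_ij ≤ G_ij ≤ 0 and H_ij ≤ 0.

For the diagonal, let g(t) = F_i(ψ_t(x)). Its derivative is Σ_j F_ij(ψ_t(x))c_j ≤ 0. As F_ii = 0,

D_i := −H_ii = c_i″(t₀/2)(g(−t₀)−g(t₀)) = c_i″t₀² Σ_j M_ij c_j,

−G_ii = c_i″·𝔼[(|t|/2)(g(−|t|)−g(|t|))] ∈ [0,D_i].

So A := −∇²G and −∇²H are entrywise nonnegative. With κ = ε²/(161L), we obtain

Σ_j A_ij c_j/c_i ≤ (1+160L/ε²)D_i ≤ D_i/κ. (6)

From here on, A, D_i and c_i are evaluated at z = Qx. The numbers D_i are constant on orbits. By (1), Ā := QAQ = QA = AQ, and A = Ā+ΠAΠ.

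**Step 2: the cutoffs.** Let θ = K^{−C}, for a large constant C chosen at the end. Call a quantity *negligible* if its absolute value is at most K^{O(1)}θ, with an exponent independent of C. The functions G, H, c_i and 1/c_i, and their derivatives of order at most five, are bounded by K^{O(1)}.

Set

ν = min{εκ/28, ε/(9+9ln(1/θ))}, τ₀ = 4lnθ − 2/ν, δ = θe^{τ₀/2}.

Since 1/ν = O(ε⁻³ ln K), we have δ = K^{−O(1/ε³)}.

Let χ(τ) = Γ(ν(τ−τ₀)/2). It vanishes below τ₀ and equals 1 above 4lnθ. It satisfies 0 ≤ χ′ ≤ ν and |χ″| ≤ ν. Also χ″ ≥ 0 wherever χ ≤ 1/2.

Let Λ be the even function with Λ(0) = Λ′(0) = 0 and

Λ″(s) = Γ(|s|/δ−1) − Γ(|s|/θ−1) ∈ [0,1].

Thus Λ = 0 on [−δ,δ], Λ″ = 1 for 2δ ≤ |s| ≤ θ, and |Λ|, |Λ′| ≤ 2θ on [−1,1].

For each pair i, j, including i = j, put

r_ij = (d_i/c_i)² + (d_j/c_j)² + θ²‖d‖².

For large C,

θ²‖d‖² ≤ r_ij ≤ θ⁻¹‖d‖². (7)

Let R(x) = G(x)−G(z)+½dᵀAd. With the convention χ(ln 0) = 0, define

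T₁ = ½ Σ_{i,j} A_ij d_i d_j (1−χ(ln r_ij)),

T₂ = −(ε/4) Σ_i D_i Λ(d_i),

T₃ = −(1−Γ(‖d‖²/δ²−1))·R(x),

**F̂(x) = G(x) + εG(z) + εH(z) + T₁ + T₂ + T₃ + k²μV(x).**

This function is C². If ‖d‖ ≤ δ, then (7) gives χ(ln r_ij) = 0 for all pairs. In that case T₂ = 0 and G(x)+T₁+T₃ = G(z), so F̂(x) = F̂(z).

**Step 3: negligible terms.** By (1) and Taylor's formula,

R = Σ_{i,j,l} d_i d_j d_l · ½∫₀¹ (1−u)² G_ijl(z+ud) du.

The integrals and their first two derivatives are bounded by K^{O(1)}, and T₃ is supported on ‖d‖ ≤ 2δ. So T₃ and its first two derivatives are at most K^{O(1)}δ, which is negligible.

View T₁ and T₂ as functions of independent variables z and d. Returning to x multiplies their derivatives by Q and Π, which changes entrywise bounds only by a constant factor.

The value and gradient of T₂ are negligible, and so are its second derivatives that involve z. The same is true of T₁. Indeed, its summand (i,j) vanishes unless r = r_ij ≤ θ⁴, and |d_i|, |d_j| ≤ √r. The first two z-derivatives of ln r are at most K^{O(1)}. Its d-derivatives and mixed derivatives are at most K^{O(1)}/√r. Each quantity in question is therefore at most K^{O(1)}√r.

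In the second d-derivatives of T₁ we may treat w = θ²‖d‖² as a constant. To see this, let p(s,t,w) = st(1−χ(ln r)) with r = s²+t²+w. Then

p_w = O(1), p_sw, p_tw = O(1/√r), p_ww = O(1/r).

The first derivatives of w are at most 2θ√r, and its second derivatives are at most 2θ². So every term that contains a derivative of w is negligible.

**Step 4: the remaining Hessian.** Matrix inequalities are entrywise. First suppose ‖d‖ ≤ θ. Then −∇²G(x) differs negligibly from A.

Let h(s,t) = st·χ(ln r), with r = s²+t²+w. Differentiating gives

h_st = χ + (2(s²+t²)/r − 4s²t²/r²)χ′ + (4s²t²/r²)χ″,

h_ss = (6st/r)χ′ + (4s³t/r²)(χ″−χ′).

In h_st, the coefficient of χ′ lies in [0,2] and that of χ″ lies in [0,1]. Moreover, χ″ < 0 only where χ > 1/2. Hence

h_st ≥ 0, |h_st − χ| ≤ 3ν, |h_ss| ≤ 14ν|st|/r ≤ 7ν. (8)

With s_i = d_i/c_i, define

B_ij = A_ij h_st(s_i,s_j),

e_i = Σ_j A_ij (c_j/c_i) h_ss(s_i,s_j),

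g_i = e_i + (ε/4)D_i Λ″(d_i).

Up to negligible terms, the d-Hessian of T₁+T₂ is A − B − diag(g). Since A − ΠAΠ = Ā, we get, again up to negligible terms,

−∇²(F̂ − k²μV) = [(1+ε)Ā + ΠBΠ] + [−εQ∇²H(z)Q + Π diag(g) Π]. (9)

We bound the two brackets separately.

*The first bracket.* Put ρ = χ(ln(θ²‖d‖²)) ∈ [0,1]. By (7) and (8), each h_st(s_i,s_j) is within 3ν+3ν ln(1/θ) ≤ ε/3 of ρ. Thus B ≥ 0 and (ρ−ε/3)A ≤ B ≤ (ρ+ε/3)A. As Q ≥ 0,

ΠBΠ = B − QB − BQ + QBQ ≥ −(ρ+ε)Ā.

So the first bracket is nonnegative.

*The second bracket.* By (6) and (8), |e_i| ≤ 7νD_i/κ ≤ εD_i/4. Hence g_i ≤ εD_i/2. For a lower bound there are two cases.

- If |d_i| ≥ 2δ, then Λ″(d_i) = 1, so g_i ≥ 0.
- If |d_i| < 2δ, then e_i is negligible. Indeed, h_ss vanishes unless √r ≥ e^{τ₀/2} = δ/θ. In that case (8) gives |h_ss| ≤ 14|s_i|/√r ≤ 28θ/c_i.

So, up to negligible terms,

Π diag(g) Π ≥ −Q diag(g) − diag(g)Q ≥ −ε diag(D)Q.

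On the other hand, −εQ∇²H(z)Q ≥ εQ diag(D)Q = ε diag(D)Q. The second bracket is therefore nonnegative up to negligible terms.

Now suppose ‖d‖ > θ. By (7), T₁ vanishes near x. Equation (9) then holds with e_i = 0, and with the first bracket replaced by −∇²G(x)+εĀ ≥ 0. Since 0 ≤ g_i ≤ εD_i/4, the second bracket is bounded as before.

**Step 5: conclusion.** Choose C so that δ ≤ μ and the negligible terms total at most μ in the value, in each gradient entry and in each Hessian entry.

The term k²μV adds at least k²μ to the value, at least kμ to each first derivative, and −2μ to each second derivative. So F̂ is (δ,μ)-flat, and F̂ ≥ G ≥ (1−4ε)F.

For symmetric z ∈ P(𝓕), inequalities (3)–(5) give

F̂(z) ≤ (1+2ε)SYM + 3k²μ ≤ (1+3ε)SYM.

Finally, F̂(x) − k²μV(x) is a linear combination of O(k²) values and second derivatives of G and H. The coefficients are bounded and efficiently computable. Each of these values and derivatives is the mean of a random variable bounded by K^{O(1)}, which can be sampled with O(1) evaluations of f. Averaging samples gives the required estimator. □

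*Proof of Theorem 4.3.* Apply Lemma 4.8 to the function of Lemma 4.10. Property (a) is immediate.

If S ∈ 𝓕̃_n does not reveal a satisfying assignment, then by (4)

f̃(S) ≤ (1+3ε)SYM + μ ≤ (1+4ε)SYM.

The function F is 1-Lipschitz in ℓ₁. So if φ is satisfiable, some S ∈ 𝓕^n has

f̃(S) ≥ (1−4ε)(OPT−δ) − μ ≥ (1−5ε)OPT.

Lemma 4.6 gives n ≤ m·K^{O(1/ε³)}. Run the construction with ε/10 in place of ε, and undo the scaling of f. □

## 5. The Logarithmic Error Term

The functions in Theorem 4.5(1) are uniformly within O(1/log N) of F(z(S)) or of F(x^σ(S)). We show that no construction can approximate these two targets within o(1/log N) and keep them indistinguishable.

Take X = {a₁,a₂,b₁,b₂}, and let f count the indices i with a_i ∈ S and b_i ∉ S. A feasible set contains exactly one a_i and exactly one b_j. The group swaps the two indices. This instance, from [12], has gap 1/2.

**Theorem 5.1.** For this instance there are c > 0 and a randomized polynomial-time value-oracle algorithm that distinguishes the following two kinds of submodular functions f̃ on N = 4n elements:

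- |f̃(S) − F(z(S))| ≤ c/log N for all S;
- for some σ ∈ 𝒢^n, |f̃(S) − F(x^σ(S))| ≤ c/log N for all S.

The proof uses the classical fact that pure second derivatives control the mixed derivative up to a logarithmic factor; compare [2].

*Proof.* Let A and B consist of the copies of the a_i and of the b_i, respectively. Both targets are affine in each of 1_{S∩A} and 1_{S∩B} separately. Their bilinear parts have matrices

M₀ = −**11**ᵀ/(2n²) and M_σ = M₀ − ξξ′ᵀ/(2n²),

where ξ, ξ′ ∈ {±1}^{2n} describe the hidden partition. Write ‖M‖_* for the maximum of pᵀMq over vectors p, q with entries in [−1,1]. Then ‖M_σ−M₀‖_* = 2.

Suppose f̃ is within ε of a target with matrix M. Then so is its multilinear extension F̃. Define

W(u,v) = 𝔼F̃(α**1**+u, β**1**+v) for ‖u‖_∞, ‖v‖_∞ ≤ 1/4,

where α and β are independent, with the symmetric triangular density on [1/4,3/4].

For smooth g we have 𝔼g″(α) = 16(g(1/4)−2g(1/2)+g(3/4)). The target is affine in u, so |**1**ᵀW_uu**1**| ≤ 64ε. All entries of W_uu are nonpositive, so |pᵀW_uu p| ≤ 64ε whenever ‖p‖_∞ ≤ 1. The same holds for W_vv.

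Fix p and q with entries in [−1,1], and let h(s,t) = W(sp,tq). Put

D(r,r′) = [h(r,r′) − h(r,−r′) − h(−r,r′) + h(−r,−r′)]/(4rr′).

If |g″| ≤ 64ε, then (g(r)−g(−r))/(2r) is within 32εr of g′(0). Applying this in each variable in turn gives |D(2r,2r)−D(r,r)| = O(ε).

At the largest scale, |D(1/4,1/4) − pᵀMq| ≤ 16ε. The third derivatives of h are O(N³), so for r ≤ N⁻⁴ we have D(r,r) = pᵀW_uv(0,0)q + O(1/N). Summing over the O(log N) scales between them gives

‖W_uv(0,0) − M‖_* = O(ε log N + 1/N).

Each entry of W_uv(0,0) is an expected second difference of f̃. Sampling estimates all entries within N⁻³, giving a matrix M̂. The norm ‖M̂−M₀‖_* is O(c+1/N) in the first case and at least 2−O(c+1/N) in the second.

Alon and Naor [1] approximate this norm within an absolute constant factor in polynomial time. For small c and large N, this separates the two cases. Bounded N is handled by exhaustive search. □
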